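# The optimal retardation factor of one-shot methods with inequality constraints

Claude

*Autonomous unpublished manuscript*

One-shot methods are meant to optimize a design at a small multiple of the cost of one simulation. We determine this multiple, the retardation factor, for problems with $m$ design variables and $p$ inequality constraints. The simulation is a smooth black-box contraction on a Hilbert space. The cost is the worst-case number of primal, tangent and adjoint sweeps used by a deterministic method. We assume uniform quadratic growth and a uniform Mangasarian–Fromovitz condition, but neither linear independence nor strict complementarity. For finite $m$ and $1\le p\le\infty$, the optimal retardation factor tends to exactly $\min\{m,p\}+1$ as the tolerance $\varepsilon$ tends to zero, uniformly in the contraction rate $\rho\in[1/2,1)$. For convex reduced problems, a globally convergent scheme has retardation $O(\min\{m,p\})$, also with infinitely many design variables. If both $m$ and $p$ are infinite, the worst-case retardation of every deterministic method grows at least like $\varepsilon^{-1/4}$.

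**Keywords:** one-shot method; bounded retardation; inequality constraints; adjoint; oracle complexity; matrix ball

**AMS Subject Classification:** 49M05; 65K05; 65Y20; 90C30; 90C60

## 1. Introduction

In design optimization, the state $y$ that belongs to a design $u$ is often available only through a slowly convergent simulation code $y\leftarrow G(u,y)$. The design must usually respect inequalities as well, such as bounds on the stress or the temperature at many points. We therefore consider

$$\min_{(u,y)\in D\times Y} f(u,y),\quad\text{s.t. } y=G(u,y)\ \text{ and }\ g_i(u,y)\le0,\quad i\in I. \tag{1}$$

Here $Y$ is a real Hilbert space, $D$ is the closed unit ball of a real Hilbert space $U$ of dimension $m\ge1$, and $I$ has $p\ge1$ elements. Both $m$ and $p$ may be infinite.

One-shot methods interleave design updates with sweeps of the simulation code and its derivatives [10,11]. Their goal is *bounded retardation*: the ratio Cost(Optimization)/Cost(Simulation) should have a bound independent of the problem and the mesh. With ideal preconditioners, the multistep method of Bosse, Lehmann and Griewank [5] has a factor of 2. Bosse [4] incorporated equality constraints and arrived at an ideal factor of 4; see [20] for a different extension. The paper [4] closes with two questions: how can inequality constraints be included, and do the results persist in function spaces?

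Convergence results are available in function spaces [14] and for linear inverse problems [2]. Fischer, Gauger and Kusch [9] recently treated inequalities by a doubly augmented Lagrangian. Their analysis requires a constraint Jacobian of full row rank and gives no retardation bound. In this paper we determine the retardation that is possible without a rank condition.

### The problem class

Let $\Phi=(f,g)$, with values in $\mathbb R\times\ell^\infty(I)$ and the maximum norm. Let $y(u)$ be the fixed point of $G(u,\cdot)$. Fix $K\ge10$ and $\rho\in[1/2,1)$, and put

$$\gamma=1-\rho,\qquad F(u)=\Phi(u,y(u))=(\varphi(u),h(u)),$$
$$\Psi(a,b)=a+K\|b_+\|_\infty,\qquad \psi=\Psi\circ F.$$

We consider all problems (1) with the following properties.

**(A1)** $G$ and $\Phi$ are of class $C^3$, and $\|G_y\|\le\rho$. The norms of $G(0,0)$, $G_u$, $G''$ and $G'''$ are at most $K\gamma$. Those of $\Phi(0,0)$, $\Phi'(0,0)$, $\Phi''$ and $\Phi'''$ are at most $K$.

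**(A2)** There is a feasible design $u^*$ with $\|u^*\|\le1/2$ such that $\psi(u)\ge\psi(u^*)+\|u-u^*\|^2/K$ on $D$.

**(A3)** There is $v$ with $\|v\|\le1$ and $h_i(u^*)+h_i'(u^*)v\le-1/K$ for all $i$.

The factor $\gamma$ in (A1) keeps the derivatives of $y(u)$ bounded as $\rho\to1$, which is how we model mesh refinement. After shifting and scaling $u$, and for large $K$, conditions (A2) and (A3) hold for strongly convex programs with a Slater point. They also hold near a local minimizer with quadratic growth and the Mangasarian–Fromovitz condition [3]. We call a problem *convex* if $\varphi$ and all $h_i$ are convex.

### The cost

A *sweep* is one evaluation, at arbitrary arguments, of

$$G(u,y)\ \ \text{(primal)},\qquad G_u\dot u+G_y\dot y\ \ \text{(tangent)},\qquad\text{or}\qquad (G_u^\top\bar y,\,G_y^\top\bar y)\ \ \text{(adjoint)}.$$

A *method* is any deterministic procedure that knows the spaces, $f$, $g$, $K$, $\rho$ and $\varepsilon$, and accesses $G$ only by sweeps. All other computation is free.

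Let $N(\varepsilon)$ be the least number of sweeps within which some method returns, for every problem in the class, a pair with $\|u-u^*\|+\|y-y(u^*)\|\le\varepsilon$. Let $N_{\rm cvx}(\varepsilon)$ be the same number for convex problems. One simulation reduces the state error by the factor $\varepsilon$ in

$$S(\varepsilon)=\tau\log(1/\varepsilon),\qquad \tau=1/\log(1/\rho)>1,$$

sweeps, which is optimal in the worst case (see [12]). Thus $N(\varepsilon)/S(\varepsilon)$ is the optimal retardation factor. Throughout, $q=\min\{m,p\}$.

**THEOREM 1** *Let $m<\infty$ and $1\le p\le\infty$. For every $\eta>0$, all $\rho\in[1/2,1)$ and all $\varepsilon\in(0,1)$, the class (A1)–(A3) satisfies*

$$(q+1)\,S(\varepsilon)-c_q\tau\ \le\ N(\varepsilon)\ \le\ (q+1+\eta)\,S(\varepsilon)+c_\eta\tau .$$

*Here $c_q$ depends only on $q$, and $c_\eta$ only on $\eta$, $m$ and $K$. In particular, uniformly in $\rho$,*

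$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{S(\varepsilon)}=\min\{m,p\}+1 .$$

*The lower bound already holds if $G$ is affine, the reduced problem is a strongly convex quadratic program, and only the design is asked for.*

**THEOREM 2** *Let $1\le m,p\le\infty$. There are absolute constants $c,\varepsilon_0>0$, and a constant $c_K$ depending only on $K$, such that the convex problems with (A1)–(A3) satisfy*

$$c\,\min\{q,\varepsilon^{-1/4}\}\ \le\ \frac{N_{\rm cvx}(\varepsilon)}{S(\varepsilon)}\ \le\ c_K\,q\qquad\text{for } \varepsilon\le\varepsilon_0,\ \rho\in[1/2,1).$$

These results answer both questions of [4] for this class. Convex problems in function spaces admit bounded retardation if and only if the design variables or the constraints are finite in number. A single aggregated adjoint cannot make the cost independent of both numbers.

The quantifiers matter here. The worst case is taken before the limit, as a problem-independent bound requires. The hard problems depend on $\varepsilon$ and on the method, and they are abstract contractions rather than discretizations of a particular PDE. Our count also differs from that in [4,5], since every adjoint sweep is charged and no preconditioner is supplied. However, in the hard problems for Theorem 1 with $q\ge2$, the reduced Hessian is the identity and the reduced constraint Jacobian is known in advance up to $O(\varepsilon)$.

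Our schemes use several known devices: iterated sensitivities [19], adjoint error correction [18], proximal linearization [7], and quadratic constraint models for degenerate programs [1]. Complexity bounds are known for exact first-order or matrix–vector oracles [6,15–17,21], for the simulation alone [12], and for bilevel problems [13]. The main new step in our lower bounds shows that each query to the reduced problem can be made to cost a whole simulation, however the sweeps are interleaved. It combines the resisting oracle of [16] with a state-space form of the matrix balls known from Schur interpolation [8].

Section 2 presents two stepping schemes and treats convex problems. Section 3 refines the schemes to reach the factor $q+1$. Section 4 analyses arbitrary methods, and Section 5 derives the lower bounds.

## 2. Stepping schemes for the constrained problem

We first show why inequalities cannot simply be added to the design step of the multistep method.

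*Example 1 (Motivating counterexample)* Let $u=(t,x)\in\mathbb R^2$, $y\in\mathbb R$, $0<\sigma\le1/10$, and

$$G=\rho y+\gamma x,\qquad f=t+\tfrac12\|u\|^2,\qquad g_\pm=\pm(\sigma x+y-x)-t .$$

Then $y(u)=x$ and $u^*=0$, and (A1)–(A3) hold with $K=10$ for every $\sigma$. Take an SQP step with the exact reduced Hessian and Jacobian, but with constraint values from the current state. Follow it by $s$ primal sweeps. If $d=y-x$ satisfies $|d|\le\sigma^2$, this gives

$$t^+=0,\qquad x^+=-d/\sigma,\qquad d^+=\rho^s\,(x+d+d/\sigma).$$

The map $(x,d)\mapsto(x^+,d^+)$ has determinant $\rho^s/\sigma$. Hence, for every fixed $s$, the solution is unstable once $\sigma<\rho^s$.

The difficulty is that an error $\delta^2$ in the constraint values may move the solution by an amount of order $\delta$. The values are therefore needed to second order. They can be obtained from tangents or from adjoints:

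$$\cdots\to\text{DESIGN }u\to(\text{STATE }y)^s\to(\text{TANGENT }Z)^s\to\cdots, \tag{2}$$

$$\cdots\to\text{DESIGN }u\to(\text{STATE }y)^s\to(\text{ADJOINT }\Lambda)^s\to\cdots. \tag{3}$$

Scheme (2) is for finite $m$. The operator $Z:U\to Y$ approximates $y'(u)$, and its update $Z\leftarrow G_yZ+G_u$ costs one sweep per column. Scheme (3) is for finite $p$. The rows of $\Lambda:Y\to\mathbb R^{p+1}$ are adjoints, and we put

$$L=\Phi(u,y)+\Lambda\,(G(u,y)-y),\qquad R(u,y,\Lambda)=L_y=\Phi_y+\Lambda(G_y-I).$$

For an orthogonal projector $\Pi$ on $\mathbb R^{p+1}$, the update $\Lambda\leftarrow\Lambda+\Pi R$ costs $\operatorname{rank}\Pi$ sweeps. Evaluating $L$ and $L_u$ costs $p+2$ sweeps.

In this section, the constants in $O(\cdot)$ depend only on $K$. Since $\|(I-G_y)^{-1}\|\le1/\gamma$, implicit differentiation shows that $y(u)$, $F(u)$ and their first three derivatives are $O(1)$ on $D$.

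**LEMMA 1** *Let $a=\|y-y(u)\|=O(1)$.*

*(a) After $s$ primal sweeps, the state error is at most $\rho^sa$.*

*(b) After $s$ tangent updates at $(u,y)$, an error $b=\|Z-y'(u)\|$ becomes at most $\rho^sb+O(a)$. The same holds for each column separately.*

*(c) After $s$ adjoint updates at $(u,y)$, the residual $R$ becomes $(I-\Pi)R+\Pi RG_y^s$.*

*(d) If $R=R(u,y,\Lambda)=O(1)$, then $\gamma\Lambda=O(1)$, the map $R(\cdot,\cdot,\Lambda)$ is Lipschitz with constant $O(1)$, and*

$$F(u)=L+R\,(y(u)-y)+O(a^2),\qquad F'(u)=L_u+R\,y'(u)+O(a). \tag{4}$$

*Proof* Parts (a) and (c) follow from the definitions. Replacing $y$ by $y(u)$ changes $G_u$ and $G_y$ by $O(\gamma a)$. The fixed point of the tangent update is therefore $y'(u)+O(a)$, which gives (b).

For (d), the identity $\Lambda=(\Phi_y-R)(I-G_y)^{-1}$ gives $\gamma\Lambda=O(1)$. Hence $L''=\Phi''+\Lambda G''=O(1)$. Since $L=F$ on the graph of $y(\cdot)$, Taylor's formula gives (4). ∎

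**PROPOSITION 1** *For convex problems with $q<\infty$ and $\varepsilon\le1/2$, one of the schemes (2), (3) reaches the accuracy $\varepsilon$ from any $u_0\in D$ within $O(qS(\varepsilon))$ sweeps. It uses a fixed cycle length $s=O(\tau)$ and convex design subproblems.*

*Proof* Use (2) if $m\le p$, and (3) with $\Pi=I$ otherwise. For tolerances $\delta_k\le\delta_0$, where $\delta_0\le1$ is a small constant, we maintain

$$\|y_k-y(u_k)\|\le\delta_k^2,\qquad \|Z_k-y'(u_k)\|\le\delta_k\qquad\text{in (2)},$$
$$\|y_k-y(u_k)\|\le\delta_k,\qquad \|R(u_k,y_k,\Lambda_k)\|\le\delta_k\qquad\text{in (3)}.$$

For $k=0$ this takes $O(q\tau)$ sweeps. Set $(F_k,J_k)=(\Phi,\Phi_u+\Phi_yZ_k)$ in (2) and $(F_k,J_k)=(L,L_u)$ in (3), evaluated at $(u_k,y_k)$. In both cases $F_k=F(u_k)+O(\delta_k^2)$ and $J_k=F'(u_k)+O(\delta_k)$. Thus, for some $\mu=\mu(K)\ge1$, the convex model $\psi_k(u)=\Psi(F_k+J_k(u-u_k))$ satisfies

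$$|\psi_k(u)-\psi(u)|\le\mu\,(\|u-u_k\|^2+\delta_k^2)\quad\text{on }D.$$

Let $u_{k+1}$ minimize $\psi_k(u)+\mu\|u-u_k\|^2$ over $D$. Then

$$\psi(u_{k+1})\le\psi(u)+2\mu\|u-u_k\|^2+2\mu\delta_k^2\qquad\text{for all }u\in D .$$

Insert $u=u_k+\alpha(u^*-u_k)$ with $\alpha=1/(4\mu K)$. By convexity and (A2), the gap $d_k=\psi(u_k)-\psi(u^*)$ obeys

$$d_{k+1}\le(1-\alpha/2)\,d_k+2\mu\delta_k^2 .$$

Choose $\delta_{k+1}^2=(1-\alpha/4)\delta_k^2$. Induction gives $d_k\le\max\{d_0/\delta_0^2,\,8\mu/\alpha\}\,\delta_k^2$. So $u_k-u^*$ and $u_{k+1}-u_k$ are $O(\delta_k)$, with constants independent of $s$.

Start the state sweeps at $y_k+Z_k(u_{k+1}-u_k)$ in (2), and at $y_k$ in (3). At the new design, each maintained error is then at most a constant times its old tolerance. By Lemma 1, $s=O(\tau)$ updates restore the bounds for $k+1$. In (2), the term $O(a)=O(\delta_{k+1}^2)$ is absorbed because $\delta_0$ is small. A cycle costs $O(q\tau)$ sweeps, and $O(\log(1/\varepsilon))$ cycles suffice. ∎

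This proves the upper bound in Theorem 2.

## 3. Attaining the optimal retardation factor

We now drop convexity and let $m<\infty$. Two refinements give the exact constant. Predictors, computed once, prevent a design step from undoing earlier sweeps. In addition, (A3) saves the cost of one tangent or one adjoint. The design subproblems below may be nonconvex. They are solved globally, which needs no sweeps.

Fix a small $\theta>0$ and put $e_k=\theta^{5+k}$. In this section, the constants in $O(\cdot)$ depend only on $K$ and $m$. They do not depend on $\theta$, $\rho$ or $k$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. All statements are for $\theta$ below a threshold depending on $K$ and $m$. Let $D_0$ be the ball of radius $4e_0$ about $u^*$.

**LEMMA 2** *With at most $c(\theta,m,K)\,\tau$ sweeps one can compute the following.*

*(a) A design $u_0$ with $\|u_0-u^*\|\le e_0^3$.*

*(b) Constant maps $y^{(1)}$, $y^{(2)}$, $F^{(1)}$, $F^{(2)}$ that approximate $y'$, $y''$, $F'$, $F''$ on $D_0$ with error $O(e_0)$.*

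*(c) If $p<m$, an affine map $\hat\Lambda(u)$ such that, for $u,u'\in D_0$ and $R(u,y(u),\Lambda)=O(e_0)$,*

$$R\big(u',y(u'),\Lambda+\hat\Lambda(u')-\hat\Lambda(u)\big)=R(u,y(u),\Lambda)+O(e_0\|u'-u\|).$$

*Proof* Evaluate $\psi$ to accuracy $\delta$ on a $\delta$-net of $D$. By (A2), the best point is within $O(\sqrt\delta)$ of $u^*$, which gives (a). For (b), take difference quotients at $u_0$ with step $e_0$, using values of accuracy $e_0^3$.

For (c), compute adjoints with residual $O(e_0^2)$ at $u_0$ and at the points $u_0+e_0b_j$, where $b_1,\dots,b_m$ are orthonormal. Let $\hat\Lambda$ interpolate them. The exact adjoint $\Phi_y(I-G_y)^{-1}$, multiplied by $\gamma$, is bounded and Lipschitz in $u$ with constants $O(1)$. Hence $\gamma\hat\Lambda$ and its slope are $O(1)$.

It follows that $\hat R(u)=R(u,y(u),\hat\Lambda(u))$ has second derivative $O(1)$. It is $O(e_0^2)$ at the interpolation points, so $\hat R$ and $\hat R'$ are $O(e_0)$ on $D_0$. Put $E=\Lambda-\hat\Lambda(u)$. Then $E(G_y-I)=O(e_0)$, so $\gamma E=O(e_0)$. The difference of the two residuals in (c) equals

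$$\hat R(u')-\hat R(u)+E\,\big[G_y(u',y(u'))-G_y(u,y(u))\big]=O(e_0\|u'-u\|).\qquad∎$$

The initial conditions of the next two propositions are met after another $c(\theta,m,K)\tau$ sweeps.

In the adjoint scheme, a model error in the range of $F'(u^*)$ acts like a small change of the design variable. The corresponding adjoints need not be iterated. Here we use the Euclidean norm on $\mathbb R^{p+1}$.

**PROPOSITION 2** *Let $p<m$. Suppose that $T:\mathbb R^\ell\to U$ is known, where $\ell\ge0$, $\|T\|\le1$ and $\|F'(u^*)Tw\|\ge\|w\|/(8K)$ for all $w$. Then cycles of $(p+2-\ell)\,\tau\log(1/\theta)+O(\tau)$ sweeps produce iterates with $\|u_k-u^*\|\le e_k$ and $\|y_k-y(u_k)\|\le e_k$. After the start-up, (A2) is used only on $D_0$.*

*Proof* Let $\Pi$ project onto the orthogonal complement of the range of $F'(u^*)T$. With $R_k=R(u_k,y(u_k),\Lambda_k)$, we maintain

$$\|u_k-u^*\|\le e_k,\quad \|y_k-y(u_k)\|\le\theta^4e_k,\quad \|\Pi R_k\|\le\theta^3e_k,\quad \|R_k\|\le e_0+\dots+e_k. \tag{5}$$

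Write $e=e_k$, and note that $\|R_k\|\le2e_0=2\theta^5$.

*Design.* Evaluate $L$ and $L_u$ at the current iterate, and put

$$\tilde F(\Delta)=L+L_u\Delta+\tfrac12F^{(2)}[\Delta,\Delta].$$

Let $\Delta_k$ minimize $\Psi\circ\tilde F$ over $\|\Delta\|\le2e$, and set $u_{k+1}=u_k+\Delta_k$. On this ball, (4) gives

$$F(u_k+\Delta)=\tilde F(\Delta)+R_k\big(y(u_k)-y_k+y'(u_k)\Delta\big)+O(\theta^4e^2).$$

The $\Pi$-component of the term with $R_k$ is $O(\theta^3e^2)$. Its other component can be written as $-F'(u^*)\xi(\Delta)$. Here $\xi$ is affine with values in the range of $T$, its slope is $O(e_0)$, and $\xi(0)=O(e_0e)$. Since $F'=F'(u^*)+O(e)$ at the points concerned,

$$\tilde F(\Delta)=F\big(u_k+\Delta+\xi(\Delta)\big)+O(\theta^3e^2).$$

The equation $u_k+\Delta+\xi(\Delta)=u^*$ has a solution with $\|\Delta\|\le2e$. Comparing $\Delta_k$ with it yields $\psi(u_{k+1}+\xi(\Delta_k))\le\psi(u^*)+O(\theta^3e^2)$. By (A2),

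$$\|u_{k+1}-u^*\|=O(\theta^{3/2}e)\le e_{k+1}.$$

*State.* The predictor $y_k+y^{(1)}\Delta_k$ has error $O(\theta^4e)$. Take $s=\lceil\tau\log(c_1/\theta)\rceil$ with a large constant $c_1$. Then $s$ primal sweeps give the second bound in (5) for $k+1$.

*Adjoint.* Let $\Pi_k$ project onto the orthogonal complement of the range of the known matrix $L_uT$. By (4) and (5),

$$L_uT=F'(u^*)T\,(I+O(e_0))+O(e).$$

Hence $\Pi_k$ has rank $p+1-\ell$, and $\Pi_k-\Pi=O(e)$.

Start from $\Lambda_k+\hat\Lambda(u_{k+1})-\hat\Lambda(u_k)$. By Lemmas 1 and 2, its residual at $(u_{k+1},y_{k+1})$ is $R'=R_k+O(\theta^5e)$. In particular, $\Pi_kR'=O(\theta^3e)$. After $s$ updates with $\Pi_k$,

$$R_{k+1}=(I-\Pi_k)R'+\Pi_kR'G_y^s+O(\theta^5e).$$

For large $c_1$, the middle term has norm at most $\theta^4e/2$. Moreover, $\Pi(I-\Pi_k)R'=O(\theta^5e)$. Thus $\|\Pi R_{k+1}\|\le\theta^4e=\theta^3e_{k+1}$ and $\|R_{k+1}\|\le\|R_k\|+e_{k+1}$. The cycle costs $(p+2-\ell)s+O(1)$ sweeps. ∎

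For the tangent scheme we need a sharper growth estimate. Write $\varphi'_*=\varphi'(u^*)$ and

$$\beta_k=\|\varphi'_*\|+e_k,\qquad |w|_k=e_k\|w\|+|\varphi'_*w| .$$

**LEMMA 3** *There is $c_2=O(1)$ such that, for $\|u-u^*\|\le2e_k$ and $\mu\ge c_2\beta_k$,*

$$\|u-u^*\|^2+|\varphi'_*(u-u^*)|\le c_2\,\big(\varphi(u)-\varphi(u^*)+\mu\|h(u)_+\|_\infty\big).$$

*Proof* Let $\nu=\|h(u)_+\|_\infty=O(e_k)$, $t=2K\nu$ and $\hat u=u+tv$. By (A3) and $h(u)-h(u^*)=O(e_k)$,

$$h_i(\hat u)\le(1-t)h_i(u)-t/K+O(te_k)\le-\nu+O(\nu e_k)\le0 .$$

Put $\hat d=\varphi(\hat u)-\varphi(u^*)$. By (A2), $\|\hat u-u^*\|^2\le K\hat d$, and Taylor's formula gives $|\varphi'_*(\hat u-u^*)|=O(\hat d)$. Since $\nu=O(\beta_k)$, the left side of the assertion is $O(\hat d+\beta_k\nu)$. Finally, $\varphi'=O(\beta_k)$ between $u$ and $\hat u$, so $\hat d=\varphi(u)-\varphi(u^*)+O(\beta_k\nu)$. ∎

**PROPOSITION 3** *For every $p\le\infty$, cycles of $(m+1)\,\tau\log(1/\theta)+O(\tau)$ sweeps produce iterates with $\|u_k-u^*\|\le e_k$ and $\|y_k-y(u_k)\|\le e_k$.*

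*Proof* We maintain

$$|u_k-u^*|_k\le e_k^2,\qquad \|y_k-y(u_k)\|\le\theta^3\frac{e_k^2}{\beta_k},\qquad \|(Z_k-y'(u_k))w\|\le\theta^3|w|_k\ \text{ for all }w. \tag{6}$$

For $\|\Delta\|\le e=e_k$, define

$$\tilde y(\Delta)=y_k+Z_k\Delta+\tfrac12y^{(2)}[\Delta,\Delta],\qquad (\tilde\varphi,\tilde h)(\Delta)=\Phi(u_k+\Delta,\tilde y(\Delta)).$$

With $u=u_k+\Delta$, Lemma 2 and (6) give

$$\tilde y(\Delta)-y(u)=O\big(\theta^3(e^2/\beta_k+|\Delta|_k)\big),\qquad (\tilde y'(\Delta)-y'(u))w=O(\theta^3|w|_k). \tag{7}$$

The first error is $O(\theta^3e)$, so the chain rule yields

$$(\tilde\varphi'(\Delta)-\varphi'(u))w=O(\theta^3|w|_k). \tag{8}$$

*Design.* By (8), $\|\tilde\varphi'(0)\|+e\asymp\beta_k$. We can therefore compute $\mu$ with $c_2\beta_k\le\mu=O(\beta_k)$. Let $\Delta_k$ minimize $\tilde\varphi+\mu\|\tilde h_+\|_\infty$ over $\|\Delta\|\le e$, and set $u_{k+1}=u_k+\Delta_k$.

Compare $\Delta_k$ with the admissible step $u^*-u_k$. For the objective, integrate (8) along the segment between these steps. For the constraints, use (7) at both steps. This gives

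$$\varphi(u_{k+1})-\varphi(u^*)+\mu\|h(u_{k+1})_+\|_\infty\le O\big(\theta^3(e^2+|\varphi'_*(u_{k+1}-u^*)|)\big).$$

Apply Lemma 3 and absorb the last term. We obtain

$$\|u_{k+1}-u^*\|^2+|\varphi'_*(u_{k+1}-u^*)|=O(\theta^3e^2).$$

Hence $|u_{k+1}-u^*|_{k+1}=O(\theta^{5/2}e^2)\le e_{k+1}^2$, and $|\Delta_k|_k=O(e^2)$.

*Choice of basis.* By (8), the known functional $n=\tilde\varphi'(\Delta_k)$ satisfies

$$|(n-\varphi'_*)w|=O(e_{k+1}\|w\|+\theta^3|\varphi'_*w|).$$

Choose an orthonormal basis $b_1,\dots,b_m$ with $nb_i=0$ for $i\ge2$. In these coordinates, for both $j=k$ and $j=k+1$,

$$\beta_j\asymp\|n\|+e_j,\qquad |w|_j\asymp\beta_j|w_1|+e_j\sum_{i\ge2}|w_i| . \tag{9}$$

*State and tangents.* Start from $\tilde y(\Delta_k)$ and $\tilde y'(\Delta_k)$. Sweep the state first, and then each tangent column. The initial errors in the following table come from (7) and (9).

| Vector | Initial error | Target error | Sweeps, up to $O(\tau)$ |
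|---|---|---|---|
| state | $O(\theta^3e_k^2/\beta_k)$ | $c_3\theta^3e_{k+1}^2/\beta_{k+1}$ | $2\tau\log(1/\theta)-\tau\log(\beta_k/\beta_{k+1})$ |
| column $b_1$ | $O(\theta^3\beta_k)$ | $c_4\theta^3\beta_{k+1}$ | $\tau\log(\beta_k/\beta_{k+1})$ |
| each other column | $O(\theta^3e_k)$ | $c_4\theta^3e_{k+1}$ | $\tau\log(1/\theta)$ |

Choose $c_4$ so small that (9) gives the last bound in (6) for $k+1$. Then choose $c_3\le1$ so small that the term $O(a)$ in Lemma 1(b) is below half of each tangent target. The counts are nonnegative because $1\le\beta_k/\beta_{k+1}\le1/\theta$. By (9), they can be computed up to $O(\tau)$. Their sum is $(m+1)\tau\log(1/\theta)+O(\tau)$. ∎

**COROLLARY 1** *The upper bound in Theorem 1 holds.*

*Proof* For $p\ge m$, use Proposition 3. For $p<m$, inspect the computed value of $h_1(u_0)$.

If this value is at least $-1/(2K)$, then (A3) gives $\|h_1'(u^*)\|\ge1/(4K)$. Proposition 2 applies with $\ell=1$ and with $T$ the normalized approximate gradient of $h_1$. Otherwise $h_1<0$ on $D_0$. Deleting this constraint does not change $\psi$ on $D_0$, and Proposition 2 applies with $p-1$ constraints and $\ell=0$.

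In all cases a cycle costs $(q+1)\tau\log(1/\theta)+O(\tau)$ sweeps. We need $\log(1/\varepsilon)/\log(1/\theta)+O(1)$ cycles. The total is at most

$$\big(q+1+O(1/\log(1/\theta))\big)\,S(\varepsilon)+c(\theta,m,K)\,\tau,$$

and it remains to choose $\theta$ small in terms of $\eta$. ∎

If $p<m$ and $h'(u^*)$ has $\ell$ singular values of size at least $1/K$, then $T$ can be read off from $F^{(1)}$. The limiting factor is then at most $p+2-\ell$, which equals 2 under uniform linear independence. The growth in Theorem 1 is thus caused by nearly dependent constraints.

## 4. Matrix ball analysis for arbitrary stepping schemes

Consider a method that uses at most $N$ sweeps. From now on, $k$ denotes a matrix size. Let $Y=\mathbb R^{2k+2N}$, and let $B,C^\top:\mathbb R^k\to Y$ be the inclusions of two disjoint blocks of coordinates. For a known affine map $\xi:U\to\mathbb R^k$ and an unknown matrix $A$ with $\|A\|\le1$, put

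$$G(u,y)=\rho Ay+\gamma B\xi(u). \tag{10}$$

Then $Cy(u)=M\xi(u)$ with the *transfer matrix* $M=\gamma C(I-\rho A)^{-1}B$. Each sweep can be answered from one product $Ay$ or $A^\top\bar y$. We call a transfer matrix *consistent* if it comes from some $A$ with $\|A\|\le1$ that reproduces all answers given so far.

**PROPOSITION 4** *The sweeps can be answered so that, at all times, there are $k\times k$ matrices $M,P,Q$ with the following properties.*

*(a) Every matrix $M+P^\top\Omega Q$ with $\|\Omega\|\le1$ is consistent.*

*(b) Initially $M=0$ and $P=Q=\sqrt{\rho/(1+\rho)}\,I$. A sweep multiplies either $P$ or $Q$ from the left by $I-\gamma vv^\top$ for a unit vector $v$. It leaves the other two matrices unchanged.*

*(c) Between sweeps we may make a* move*: for any $\Omega$ with $\|\Omega\|\le\delta<1$, replace $(M,P,Q)$ by $(M+P^\top\Omega Q,\,(1-\delta)P,\,(1-\delta)Q)$.*

*Proof* We maintain a matrix $A$, maps $X,\bar X:Y\to\mathbb R^k$, and orthogonal subspaces $Y_1,Y_2$ with three properties.

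1. The block matrix $\begin{bmatrix}A&\bar X^\top\\X&0\end{bmatrix}$ has norm at most one.
2. $Y_1$ contains the ranges of $B$ and $X^\top$, and $Y_2$ contains those of $C^\top$ and $\bar X^\top$. Both $A$ and $A^\top$ vanish on $(Y_1\oplus Y_2)^\perp$, and $AY_2\subset Y_2$.
3. Each earlier primal or tangent query $y$ was answered by $Ay$ and satisfies $Xy=0$. Each earlier adjoint query $\bar y$ was answered by $A^\top\bar y$ and satisfies $\bar X\bar y=0$.

With $\mathcal R=(I-\rho A)^{-1}$, set

$$M=\gamma C\mathcal RB,\qquad Q=\sqrt{\gamma\rho}\,X\mathcal RB,\qquad P=\sqrt{\gamma\rho}\,\bar X\mathcal R^\top C^\top .$$

Initially, let $Y_1$ and $Y_2$ be the ranges of $B$ and $C^\top$, and take

$$A=\rho\,(BB^\top+C^\top C),\qquad X=\sqrt{1-\rho^2}\,B^\top,\qquad \bar X=\sqrt{1-\rho^2}\,C .$$

The three properties hold, and $M,P,Q$ have the stated values.

*Moves.* Let $\|\Omega\|\le\delta\le1$. Put $A^+=A+\bar X^\top\Omega X$, and multiply $X$ and $\bar X$ by $1-\delta$. Properties 2 and 3 persist. For $\eta\in\mathbb R^k$, let $\eta'=\Omega Xy+(1-\delta)\eta$. Convexity gives $\|\eta'\|^2\le\delta\|Xy\|^2+(1-\delta)\|\eta\|^2$. Hence

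$$\|Ay+\bar X^\top\eta'\|^2+(1-\delta)^2\|Xy\|^2\le\|y\|^2+\|\eta'\|^2-\delta\|Xy\|^2\le\|y\|^2+\|\eta\|^2,$$

which is property 1. Property 2 implies $X\mathcal R\bar X^\top=0$, so

$$\mathcal R^+=\mathcal R+\rho\,\mathcal R\bar X^\top\Omega X\mathcal R .$$

This proves (c). The case $\delta=1$ proves (a).

*Sweeps.* For a primal or tangent query $y$, choose a unit vector $v$ with $Xy\in\mathbb Rv$. Choose a unit vector $w\in Y$ orthogonal to $Y_1$, to $Y_2$, and to all queries including the current one. The dimension of $Y$ permits this. Add $w$ to $Y_1$, put

$$A^+=A+wv^\top X,\qquad X^+=(I-vv^\top)X+vw^\top,$$

and answer $A^+y$. Properties 2 and 3 persist.

For $y'\perp w$, the new block matrix maps $(y'+\alpha w,\eta)$ to

$$\big(Ay'+\bar X^\top\eta+(v^\top Xy')\,w,\ \ (I-vv^\top)Xy'+\alpha v\big).$$

The squared norm of this vector is $\|Ay'+\bar X^\top\eta\|^2+\|Xy'\|^2+\alpha^2$, which proves property 1.

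Since $\mathcal Rw=\mathcal R^\top w=w$ and $Xw=0$, we have $\mathcal R^+=\mathcal R+\rho\,wv^\top X\mathcal R$. Thus $M$ and $P$ are unchanged, and $Q^+=(I-vv^\top+\rho vv^\top)Q$.

The three properties are symmetric under exchanging $(A,X,B,Y_1)$ with $(A^\top,\bar X,C^\top,Y_2)$. This settles adjoint queries. ∎

Every sweep multiplies $\det P\det Q$ by exactly $\rho$, so work on different directions cannot be shared. A method might still verify the solution for the centre $M$ by shrinking only a few directions. We prevent this by moving the centre whenever a direction is about to become too short.

Let $0<\sigma\le1$, and let $\Sigma$ be either $I$ or $\operatorname{diag}(\sigma,1,\dots,1)$. Write transfer matrices as $\sigma H\Sigma$, and call $H$ consistent if $\sigma H\Sigma$ is. In these variables the ball is $H+P^\top\Omega\tilde Q$, with $\tilde Q=Q\Sigma^{-1}/\sigma$.

For subspaces $V,W\subset\mathbb R^k$, put

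$$\mathcal E(V,W)=\{E\in\mathbb R^{k\times k}: EV=0,\ E^\top W=0\}.$$

Let $\operatorname{vol}(Q|V)$ be the product of the singular values of $Q$ restricted to $V$.

A *rule with $r$ rounds* starts from $V_0=W_0=\{0\}$ and a matrix $H_0$ with $\|H_0\|\le1$. In round $j+1\le r$, it is shown arbitrary subspaces $V_{j+1}\supset V_j$ and $W_{j+1}\supset W_j$ of dimension $j+1$. It then chooses $H_{j+1}\in H_j+\mathcal E(V_j,W_j)$ with $\|H_{j+1}-H_j\|\le1$. Thus a rule is a resisting oracle for exact products with $H$ and $H^\top$.

**PROPOSITION 5** *Let a rule with $r\le k-2$ rounds be given, and let $\Theta\ge16k$ and $\sigma\le1/(3\Theta)$. The sweeps can be answered so that the final centre is a matrix $H_j$ produced by the rule, with $j\le r$, and the following hold.*

*(a) $\operatorname{vol}(\tilde Q|V_j)\operatorname{vol}(P|W_j)\le\Theta^j$.*

*(b) If $j<r$, then $H_j+E$ is consistent for every $E\in\mathcal E(V_j,W_j)$ with $\|E\|\le\Theta$.*

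*(c) $\operatorname{vol}(Q|V)\operatorname{vol}(P|W)\ge6^{-i}\rho^N$ for all subspaces $V,W$ of dimension $i$.*

*Proof* Define the width

$$\omega=\min\{\|\tilde Qa\|\,\|Pb\| : \operatorname{dist}(a,V_j)=\operatorname{dist}(b,W_j)=1\}.$$

For $E\in\mathcal E(V_j,W_j)$ and all $a,b$,

$$|b^\top Ea|\le\|E\|\operatorname{dist}(a,V_j)\operatorname{dist}(b,W_j)\le\|E\|\,\|\tilde Qa\|\,\|Pb\|/\omega .$$

Since $P$ and $\tilde Q$ are invertible,

$$E=P^\top\Omega\tilde Q\quad\text{with}\quad\|\Omega\|\le\|E\|/\omega. \tag{11}$$

All moves use $\delta=1/(4k)$. Initially $\omega\ge1/(3\sigma)\ge\Theta$, and we move the centre to $H_0$. Before each sweep, and at termination, repeat the following while $j<r$ and $\omega<\Theta$. Adjoin minimizers $a,b$ to $V_j,W_j$, obtain $H_{j+1}$ from the rule, move the centre there, and increase $j$.

These moves are admissible. There are at most $k$ moves, and together they multiply $\omega$ by at least $(1-\delta)^{2k}\ge1/2$. One sweep multiplies it by at least $\rho\ge1/2$. Enlarging the subspaces does not decrease it. Hence $\omega\ge\Theta/4\ge1/\delta$ at the beginning of each round, and (11) applies.

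Each round multiplies the product in (a) by at most $\Theta$. Sweeps and moves multiply $P$ and $\tilde Q$ from the left by contractions, which cannot increase volumes. This proves (a). Part (b) follows from (11).

For (c), the initial product is at least $3^{-i}$. All moves together multiply it by at least $2^{-i}$. Each sweep multiplies it by at least $\rho$, because $I-\gamma vv^\top$ has singular values $1,\dots,1,\rho$. ∎

## 5. Enforcing the lower bounds

Surplus design variables will enter $f$ only through half their squared norm, and surplus constraints will be $g_i\equiv-1$. It therefore suffices to construct problems with at most $m$ variables and at most $p$ constraints. Apart from one scalar case, we use $u=(t,x)$, the code (10), and reduced problems of the form

$$\min\ t+\tfrac12\|u\|^2,\quad\text{s.t. } a_i^\top x+b_i\le t. \tag{12}$$

Condition (A1) will be evident from the formulas.

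**LEMMA 4** *If (12) has finitely many constraints with $\|a_i\|,|b_i|\le\zeta\le1/10$, then (A2) and (A3) hold for $K\ge10$, and $|t^*|\le2\zeta$.*

*Proof* The KKT conditions read $\sum\lambda_i=1+t^*$ and $x^*=-\sum\lambda_ia_i$. Comparison with the feasible point $(\zeta,0)$ gives $t^*\le\zeta$. Hence $\sum\lambda_i\le1.1$ and $\|x^*\|\le1.1\zeta$, and feasibility gives $t^*\ge-2\zeta$. The Lagrangian has Hessian $I$, which proves (A2). For (A3), take $v=(1,0)$. ∎

A method fails if two consistent problems have optimal designs more than $2\varepsilon$ apart.

**PROPOSITION 6** *(a) For all $m,p\ge1$, we have $N_{\rm cvx}(\varepsilon)\ge2S(\varepsilon)-5\tau$.*

*(b) If $r\ge1$, $k=3r+1\le q/2$ and $288k^3\varepsilon\le1$, then*

$$N_{\rm cvx}(\varepsilon)\ge r\,\tau\log\frac1{288k^3\varepsilon}.$$

*Proof* (a) Take $k=2$, $u\in\mathbb R$, $\xi=(1,u)$ and $f=\frac12u^2+\xi^\top Cy$, with all constraints inactive. Numbering rows and columns from zero, we have

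$$u^*=-(M_{01}+M_{10})/(1+2M_{11}).$$

For $\|M\|\le1/8$, this is a convex problem of the class.

Use Proposition 4 without moves, and put $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. The maximum of $M_{01}+M_{10}$ over the ball is the nuclear norm of $PJQ^\top$. This is at least $2|\det P\det Q|^{1/2}\ge\frac23\rho^{N/2}$. If $\Omega$ attains the maximum, then $\pm\Omega/4$ give transfer matrices of norm at most $1/8$. Their solutions have opposite signs and modulus at least $\frac2{15}\rho^{N/2}$. This number cannot exceed $\varepsilon$, which proves (a).

(b) Take $\xi=x\in\mathbb R^k$, $\Sigma=I$, $\sigma=3k^2\varepsilon$, $\Theta=16k$, and a unit vector $d_1$. Use the objective of (12) and the $2k$ constraints

$$\|Cy-\sigma^2k^{-2}d_1\|_\infty\le t.$$

The rule is the usual chain construction

$$H_j=I-\sum_{i=1}^jd_{i+1}d_i^\top ,$$

where $d_{j+1}$ is a unit vector orthogonal to $d_1,\dots,d_j$, to $V_j$ and to $W_j$. Such a vector exists because $3j<k$. The increments lie in the required spaces $\mathcal E$.

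Every such chain matrix satisfies $\|H\|\le2$, $\|H^{-1}\|\le k$ and $\|H^{-1}d_1\|\le\sqrt k$. Lemma 4 applies. The solution is

$$t^*=0,\qquad x^*=\sigma k^{-2}H^{-1}d_1.$$

Indeed, all constraints are active there, and the signed multiplier $-k^{-2}H^{-\top}H^{-1}d_1$ has $\ell^1$-norm at most one.

Suppose that Proposition 5 ends with $j<r$. Then the chain can be extended consistently by one more link, which moves $x^*$ by $\sigma k^{-2}=3\varepsilon$. A successful method therefore has $j=r$. Parts (a) and (c) of Proposition 5 give $(6\sigma)^{-r}\rho^N\le\Theta^r$, which is the assertion. ∎

**COROLLARY 2** *The lower bound in Theorem 2 holds.*

*Proof* Take the largest $k=3r+1\le\min\{q/2,\varepsilon^{-1/4}\}$ with $r\ge1$. For small $\varepsilon_0$ we have $288k^3\varepsilon\le\varepsilon^{1/8}$, so part (b) gives $N_{\rm cvx}\ge rS/8$. If no such $k$ exists, use part (a). ∎

Part (a) also proves the lower bound in Theorem 1 for $q=1$. For $q\ge2$, the exact constant requires a rule that wastes no dimension.

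Let $k=q$, and number the columns of $H$ from zero. Define

$$x(H)=\arg\min_{x\in\mathbb R^{q-1}}\Big\{\tfrac12\|x\|^2+\max_i\,\big(H(1,x)\big)_i\Big\}.$$

By strong convexity, $x(H)$ is continuous in $H$. Let $\mathbf 1$ be the vector of ones. For invertible $H$ and $z_0\ne0$, put

$$z=H^{-1}\mathbf 1=z_0\,(1,\hat x),\qquad \lambda=H^{-\top}\big(z_0^{-1}+\|\hat x\|^2,\ -\hat x\big).$$

Then $\mathbf 1^\top\lambda=1$, and all terms of the maximum agree at $\hat x$. The vector $\lambda$ is the only possible multiplier there. Hence $x(H)=\hat x$ if and only if $\lambda\ge0$.

Let $\dim V=\dim W$. We call $(H,V,W)$ *good* if $z$ and $\lambda$ are defined, all entries of $\lambda$ are positive, and

$$z\notin V,\qquad \lambda\notin W,\qquad\text{the compression of $H$ from $V$ to $W$ is invertible}. \tag{13}$$

Goodness is an open condition. The last condition in (13) says that $H^{-1}W^\perp$ is a complement of $V$. It also says that $H^{-\top}V^\perp$ is a complement of $W$.

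We use two formulas for the perturbation $H+s\,ac^\top$. First,

$$z'(0)=-(c^\top z)\,H^{-1}a. \tag{14}$$

Second, if $c^\top z=0$, then $z$ does not change, and

$$\lambda(s)=\lambda-\frac{s\,a^\top\lambda}{1+s\,a^\top H^{-\top}c}\,H^{-\top}c. \tag{15}$$

**LEMMA 5** *There is a rule with $q-2$ rounds whose triples $(H_j,V_j,W_j)$ lie in compact sets $\mathcal K_j$ of good triples. These sets depend only on $q$.*

*Proof* Let $H_0$ be orthogonal with first column $\mathbf 1/\sqrt q$. Then $\hat x=0$ and $\lambda=\mathbf 1/q$, so the initial triple is good.

Let $(H,V,W)$ be good of dimension $j\le q-3$, and let $V'\supset V$ and $W'\supset W$ have dimension $j+1$. We claim that $(H+E,V',W')$ is good for some arbitrarily small $E\in\mathcal E(V,W)$. Each condition in (13) fails on the zero set of a rational function of $E$. It suffices to show that none of these three functions vanishes identically.

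- Choose unit vectors $c\in V'\cap V^\perp$ and $a\in W'\cap W^\perp$. For $E=s\,ac^\top$, the determinant of the new compression is affine in $s$. Its slope is, up to sign, the nonzero determinant of the old compression.
- Choose $c\perp V$ with $c^\top z\ne0$. The complement $H^{-1}W^\perp$ of $V$ is not contained in $V'$. By (14), some $a\perp W$ gives $z'(0)\notin V'$.
- Choose $a\perp W$ with $a^\top\lambda\ne0$. The space $H^{-\top}(V+\mathbb Rz)^\perp$ has dimension $q-j-1\ge2$ and meets $W$ trivially. It is therefore not contained in $W'$. By (15), some $c\perp V+\mathbb Rz$ gives $\lambda'(0)\notin W'$.

This proves the claim.

The tuples $(H,V,W,V',W')$ with $(H,V,W)\in\mathcal K_j$ form a compact set. For each tuple, choose $E$ as above with $\|E\|\le1$. On a compact neighbourhood of that tuple, the orthogonal projection of $E$ onto $\mathcal E(V,W)$ is still a good response, and it varies continuously. Finitely many such neighbourhoods cover the set. The resulting triples form a compact set $\mathcal K_{j+1}$. ∎

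A *slice* of $\mathcal E(V,W)$ is a space $\{ac^\top:a\perp W\}$ for a fixed unit vector $c\perp V$, or a space $\{ac^\top:c\perp V\}$ for a fixed unit vector $a\perp W$.

**LEMMA 6** *There are $\Theta\ge16q$ and $\kappa>0$, depending only on $q$, with the following property. For every $(H,V,W)\in\mathcal K_0\cup\dots\cup\mathcal K_{q-2}$, every slice contains $E$ with $\|E\|\le\Theta$ and $\|x(H+E)-x(H)\|\ge3\kappa$.*

*Proof* Let $a,c\ne0$. Some multiple of $ac^\top$ changes $x(H)$ in each of two cases.

(i) Suppose that $c^\top z\ne0$ and $a\notin\mathbb R\mathbf 1$. By (14), $z'(0)$ is not parallel to $z$. So $\hat x$ changes for small $s$, while $\lambda$ stays positive.

(ii) Suppose that $c^\top z=0$ and $a^\top\lambda\ne0$. Then $\hat x$ stays fixed. By (15), $\lambda(s)$ is unbounded, while its entries sum to one. For some $s$ an entry is negative, and $\hat x$ is no longer optimal.

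Both $V^\perp$ and $W^\perp$ have dimension at least two. Consider a slice with fixed $c$. If $c^\top z\ne0$, it contains case (i). Otherwise it contains case (ii), because $\lambda\notin W$.

Now consider a slice with fixed $a$. If $a\notin\mathbb R\mathbf 1$, it contains case (i), because $z\notin V$. Otherwise $a^\top\lambda\ne0$, and a nonzero $c\perp V+\mathbb Rz$ gives case (ii).

Thus every slice contains a perturbation that changes $x(H)$. The triples, together with their slices, form a compact set. Continuity of $x(\cdot)$ and a finite cover give $\Theta$ and $\kappa$. ∎

**PROPOSITION 7** *The lower bound in Theorem 1 holds for $q\ge2$.*

*Proof* Take the code (10) with $k=q$ and $\xi=(1,x)$. Use

$$f=t+\tfrac12\|u\|^2,\qquad g=Cy-t\mathbf 1 .$$

This problem has $q$ design variables, and it bounds $q$ components of the state by $t$. Put $\sigma=\varepsilon/\kappa$ and $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$. By enlarging $c_q$, we may assume that $\varepsilon$ is small in terms of $q$.

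The matrices $H$ and $H+E$ of Lemma 6 are bounded in terms of $q$. Hence Lemma 4 applies to all of them, and $t^*\to0$ uniformly as $\varepsilon\to0$. The reduced constraints are $\sigma^2H(1,x/\sigma)\le t\mathbf 1$, and the KKT conditions give

$$x^*=\sigma\,x\big((1+t^*)H\big).$$

By uniform continuity, the optimal designs for $H$ and $H+E$ in Lemma 6 are more than $2\kappa\sigma=2\varepsilon$ apart.

Apply Proposition 5 to the rule of Lemma 5, and suppose that the method succeeds. Then no slice can have the property that $H_j+E$ is consistent for all its elements of norm at most $\Theta$. In particular, $j=q-2$ by part (b).

Let $\mu_1\le\mu_2$ be the singular values of the map $\mathbb R^q/W_j\to\mathbb R^q/PW_j$ induced by $P$. Let $\nu_1\le\nu_2$ be those of the map $\mathbb R^q/V_j\to\mathbb R^q/\tilde QV_j$ induced by $\tilde Q$. We identify these quotients with orthogonal complements.

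Let $c\perp V_j$ be a unit right singular vector for $\nu_2$. Then $\|\tilde Q^{-\top}c\|\le1/\nu_2$. Similarly, $\|P^{-\top}a\|\le\|a\|/\mu_1$ for all $a\perp W_j$. Hence

$$ac^\top=P^\top\Omega\tilde Q\quad\text{with}\quad\|\Omega\|\le\frac{\|a\|}{\mu_1\nu_2}.$$

The slice determined by $c$ therefore forces $\mu_1\nu_2<\Theta$. Exchanging the two sides gives $\mu_2\nu_1<\Theta$. Parts (a) and (c) of Proposition 5 now yield

$$6^{-q}\rho^N\sigma^{-(q+1)}\le|\det P\det\tilde Q|=\operatorname{vol}(P|W_j)\operatorname{vol}(\tilde Q|V_j)\,\mu_1\mu_2\nu_1\nu_2\le\Theta^q .$$

Taking logarithms, we obtain

$$N\ge(q+1)\,\tau\log(\kappa/\varepsilon)-q\,\tau\log(6\Theta)\ge(q+1)S(\varepsilon)-c_q\tau.\qquad∎$$

This completes the proofs of Theorems 1 and 2.

## 6. Conclusion

For smooth problems with uniform quadratic growth and a uniform Mangasarian–Fromovitz condition, the optimal worst-case retardation factor of deterministic black-box methods tends to $\min\{m,p\}+1$ when $m$ is finite. Multistep schemes with iterated tangents or adjoints come arbitrarily close to this value, uniformly in the contraction rate and in the dimension of the state. No other ordering, preconditioning or aggregation of the sweeps improves it. For convex problems in function spaces, bounded retardation is possible exactly when $m$ or $p$ is finite.

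The schemes of Section 3 use a costly start-up and globally solved subproblems, and serve to identify the constant. The scheme of Proposition 1 needs neither, but it has not been tested numerically. It remains open whether the lower bounds extend to randomized methods, and what the exact power of $\varepsilon$ is when $m=p=\infty$.
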